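# SPURIOUS AND GENUINE B-STATIONARY POINTS OF MATHEMATICAL PROGRAMS WITH AFFINE EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mathematical program with affine equilibrium constraints is usually solved through its KKT reformulation, a mathematical program with linear complementarity constraints (MPLCC). We study whether B-stationarity for the MPLCC carries over to the original problem. We first consider linear bilevel programs over a Gaussian polytope, with a Gaussian upper-level objective, proportional dimensions and at least three times as many constraints as variables. Here the MPLCC satisfies the linear independence constraint qualification (MPLCC-LICQ), and every optimal basis of the lower level gives it a local minimizer. We prove that, with probability exponentially close to one, all of these minimizers within a linear number of exchanges of the starting basis are spurious. We then show how to close the gap for any affine equilibrium constraint. If the MPLCC-LICQ holds at all lower-level multipliers, B-stationarity for the original problem can be decided in polynomial time. Under the same condition, a feasible active set method with polynomially many convex subproblems per trial step accumulates only at B-stationary points of the original problem. Its rate is quadratic under second-order and strict complementarity conditions that allow nonunique lower-level multipliers. With convex quadratic lower-level constraints, the decision problem is coNP-hard even under the corresponding linear independence condition.

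**Key words.** equilibrium constraints, bilevel programming, linear complementarity constraints, B-stationary point, random polytope, active set method

## 1. Introduction.

Let $x=(z;y)$ consist of upper-level variables $z\in\Re^n$ and lower-level variables $y\in\Re^m$. We consider the mathematical program with equilibrium constraints (MPEC)

$$\begin{array}{ll}\min & F(x)\\ \text{s.t.} & Ex\le b,\quad y\in Y(z),\\ & (Qx+g)^\top(y'-y)\ge0,\ \ \forall y'\in Y(z),\end{array}\tag{1.1}$$

where $F$ is twice continuously differentiable and $Y(z)=\{y\mid Cz+Ay\le d\}$ is defined by $q$ inequalities. No monotonicity is assumed. Bilevel programs with a linear or convex quadratic program at the lower level are special cases.

Put $D=[C,A]$ and $s(x)=d-Dx$. By linear programming duality, $x$ is feasible for (1.1) if and only if, for some $u\in\Re^q$, the pair $(x,u)$ is feasible for the MPLCC

$$\begin{array}{ll}\min & F(x)\\ \text{s.t.} & Ex\le b,\quad Qx+g+A^\top u=0,\\ & 0\le s(x)\perp u\ge0.\end{array}\tag{1.2}$$

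Chen and Goldfarb [7] pass from (1.1) to (1.2) and give a feasible active set method for the latter. Under the MPLCC-LICQ and boundedness assumptions, its accumulation points are B-stationary. Their aim is to exclude limits at which a trivial descent direction exists.

A descent direction for (1.1), however, need not be visible in (1.2). Suppose the lower level maximizes $y$ subject to $y\le z$ and $y\le0$, and the upper level minimizes $-z$ subject to $z\le1$. At the origin the multipliers form the segment $u_1+u_2=1$, $u\ge0$. Near $u=(1,0)$ we must have $z=y\le0$, so we obtain a local minimizer of (1.2), and the MPLCC-LICQ holds there. Yet increasing $z$ is a feasible descent direction for (1.1).

Two questions follow. Is such a failure exceptional or typical? Can stationarity for (1.1) itself be guaranteed under the same constraint qualification, without enumerating the multipliers?

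### 1.1. Related work.

The basic theory of both problems is in [19, 23]. Under the MPLCC-LICQ, which is generic [24], B-stationarity for (1.2) reduces to a sign test on one multiplier vector; see also [21]. Active set methods for (1.2) include [7, 10]. Recent methods obtain B-stationarity for complementarity-constrained programs by solving linear programs with complementarity constraints [20], by sampling branches [16], or by an augmented Lagrangian with swaps [4]. When they are applied to (1.2), their guarantees concern the pair $(x,u)$.

Dempe and Dutta [9] showed that a local minimizer of a KKT reformulation need not give a local minimizer of the bilevel program. Their remedy is to test every multiplier or, under a constant rank condition, every vertex of the multiplier set. There can be exponentially many vertices: a product of $r$ copies of the example above has an $r$-cube of multipliers and still satisfies the MPLCC-LICQ. The effect of the extra variables is studied further in [2, 12], and failure of lower-level linear independence can persist under perturbation [1, 17]. We know of no earlier estimate of how likely spurious solutions are.

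Without a constraint qualification, checking local optimality is NP-hard even for linear bilevel programs [25]. For nondegenerate linear bilevel programs, searching among adjacent feasible vertices is classical [3]. The test in Section 4 extends that idea to nonlinear objectives and affine variational inequalities.

### 1.2. Contribution.

Our first result, Theorem 3.6, shows that failure is typical in a standard random model. Take a linear bilevel program with Gaussian constraint matrix and upper-level objective, right-hand side of ones, and $3(n+m)\le q\le\kappa\min\{n,m\}$. Start from the lower-level solution at any fixed $z^0$ for which the lower level is feasible. Every optimal basis of the lower level yields a local minimizer of (1.2). Outside an event of probability $e^{-\delta q}$, each such minimizer within $\delta q$ exchanges of the starting basis has at least $\delta q$ feasible descent edges in (1.1). Here $q$ is large and $\delta>0$ depends only on $\kappa$. The method of [7], with its suggested Hessian modification, never leaves the starting basis on these problems.

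Our second result, Theorem 4.2, concerns any problem (1.1) and any point at which the MPLCC-LICQ holds for all lower-level multipliers. Up to $2^q$ polyhedral pieces of the feasible set can meet there, but at most $q+1$ of them decide B-stationarity. This gives a polynomial-time test. Polyhedrality matters: with convex quadratic lower-level constraints the question is coNP-hard, even if linear independence holds on the whole KKT feasible set (Theorem 4.4).

Finally, we turn the test into a feasible method. Under the constraint qualification of [7], its accumulation points are B-stationary for (1.1), and the lower-level multipliers need not be bounded (Theorem 5.2). Under second-order and strict complementarity conditions and with a Lipschitz Hessian, it converges quadratically (Theorem 6.2). The local assumptions of [7] force a unique lower-level multiplier, whereas ours do not. The price is a more expensive iteration: a trial step solves up to $(q+1)^2$ strictly convex projection problems, where [7] needs one factorization.

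Section 2 fixes notation. Section 3 treats random problems and Section 4 the stationarity test. Sections 5 and 6 contain the algorithm and its convergence analysis, and Section 7 concludes.

## 2. Preliminaries.

Subscripts on a matrix select rows. The norm is Euclidean for vectors and spectral for matrices, $\mathbf 1$ is a vector of ones, and $\operatorname{supp}u=\{i\mid u_i\ne0\}$. Let $\mathcal M$ be the feasible set of (1.1). For $x\in\mathcal M$, let $U(x)$ be the polyhedron of all $u$ such that $(x,u)$ is feasible for (1.2), and define

$$\mathcal I(x)=\{j\mid E_jx=b_j\},\qquad \mathcal A(x)=\{i\mid s_i(x)=0\},$$
$$\mathcal A_+(x)=\{i\in\mathcal A(x)\mid u_i>0\text{ for some }u\in U(x)\},$$
$$\mathcal R(x)=\{i\in\mathcal A(x)\mid u_i=0\text{ for some }u\in U(x)\}.$$

We call the constraints in $\mathcal R(x)$ *removable*. If $U(x)$ is not a singleton, the sets $\mathcal A_+(x)$ and $\mathcal R(x)$ can overlap. By convexity, some $u\in U(x)$ has support $\mathcal A_+(x)$.

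For $S\subseteq\{1,\dots,q\}$ define the *piece*

$$\mathcal M_S=\{x\in\mathcal M\mid s_S(x)=0,\ \operatorname{supp}u\subseteq S\text{ for some }u\in U(x)\}.$$

Each piece is the projection of a polyhedron, hence a polyhedron, and $\mathcal M$ is their union. We have $x\in\mathcal M_{\mathcal A(x)}$. For $i\in\mathcal A(x)$, we have $x\in\mathcal M_{\mathcal A(x)\setminus\{i\}}$ exactly when $i\in\mathcal R(x)$. Since the pieces are closed and finite in number, *a small neighborhood of $x$ meets only pieces that contain $x$.*

DEFINITION 2.1. *A point $x\in\mathcal M$ is B-stationary for (1.1) if $\nabla F(x)^\top(x'-x)\ge0$ for all $x'\in\mathcal M$ near $x$. A feasible pair $(x,u)$ is B-stationary for (1.2) if the same inequality holds for all feasible $(x',u')$ near $(x,u)$. Such a pair is spurious if $x$ is not B-stationary for (1.1).*

For finite unions of polyhedra this agrees with the definition by tangent cones. If $F$ is convex, B-stationary points are exactly the local minimizers.

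DEFINITION 2.2. *The MPLCC-LICQ holds at a feasible pair $(x,u)$ if, with $Z=\{i\mid u_i=0\}$, the linear map*

$$(\triangle x,\triangle u)\mapsto\big(Q\triangle x+A^\top\triangle u;\ D_{\mathcal A(x)}\triangle x;\ E_{\mathcal I(x)}\triangle x;\ \triangle u_Z\big)\tag{2.1}$$

*is onto. A point $x\in\mathcal M$ is regular if the MPLCC-LICQ holds at $(x,u)$ for every $u\in U(x)$.*

The constraint qualification assumed in [7] says that all feasible points are regular. It does not require the rows of $A_{\mathcal A(x)}$ to be independent.

For any matrices $D,E,Q$, all feasible points are regular for almost every $(g,d,b)$. Indeed, fix index sets $\mathcal A,\mathcal I,Z$ for which (2.1) is not onto. They can occur only if $(-g;d_{\mathcal A};b_{\mathcal I};0)$ lies in its range. The last block of (2.1) is onto, so this confines $(g,d,b)$ to a proper subspace.

## 3. Spurious solutions of random problems.

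In this section we consider the linear bilevel program

$$\min\ c^\top x\quad\text{s.t.}\quad y\in\arg\min\{g^\top y'\mid Cz+Ay'\le\mathbf 1\}.\tag{3.1}$$

This is (1.1) with $Q=0$, $d=\mathbf 1$ and no upper-level constraints. Let $P=\{x\mid Dx\le\mathbf 1\}$. We use the Gaussian case of the model that Borgwardt [5] studied for the simplex method.

**A1.** *The entries of $D$ and $c$ are independent standard normal variables. The vectors $g\ne0$ and $z^0\in\Re^n$ are fixed.*

**A2.** *$3(n+m)\le q\le\kappa\min\{n,m\}$ for a constant $\kappa$.*

All constants in this section are positive and depend only on $\kappa$, and $q$ is assumed to exceed such a constant. An event is *overwhelming* if it fails with probability at most $e^{-\delta q}$ for some constant $\delta$. We often use that $\{1,\dots,q\}$ has at most $e^{h(\delta)q}$ subsets of size at most $\delta q$, where $h(\delta)\to0$ as $\delta\to0$.

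By rotation we may assume that only the first component of $z^0$ can be nonzero. Write

$$Dx=\hat A\hat y+\hat C\hat z,\qquad \hat y=(z_1;y),\quad \hat z=(z_2;\dots;z_n).$$

With probability one the data are in *general position*, in the following sense.

- Any $m$ of the vectors $g,A_1^\top,\dots,A_q^\top$ are linearly independent.
- Any $n+m$ of the vectors $c,D_1^\top,\dots,D_q^\top$ are linearly independent.
- At most $n+m$ of the equations $D_ix=1$ hold at any point, and at most $m$ hold at any point with $z=z^0$.

A *basis* is a set $\mathcal B$ of $m$ indices that is the support of some $u^{\mathcal B}\ge0$ with $g+A^\top u^{\mathcal B}=0$. Let $P_{\mathcal B}=\{x\in P\mid D_{\mathcal B}x=\mathbf 1\}$. Thus $P_{\mathcal B}\neq\emptyset$ exactly when $\mathcal B$ is an optimal basis of the lower level for some $z$.

If the lower-level problem at $z^0$ is solvable, general position gives it a unique solution $y^0$ and a unique optimal basis $\mathcal B_0$. Both are determined by $\hat A$. We put $x^0=(z^0;y^0)$.

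LEMMA 3.1. *Suppose the data are in general position and $P$ is bounded. Then every feasible point is regular. Let $\mathcal B$ be a basis with $P_{\mathcal B}\ne\emptyset$.*

*(i) The objective has a unique minimizer $x^{\mathcal B}$ on $P_{\mathcal B}$, and $(x^{\mathcal B},u^{\mathcal B})$ is a local minimizer of (1.2).*

*(ii) Let $\mathcal A=\mathcal A(x^{\mathcal B})$ and $\mathcal N=\mathcal A\setminus\mathcal B$. Then $|\mathcal N|=n$. The solution $\eta$ of $c+D_{\mathcal A}^\top\eta=0$ satisfies $\eta_{\mathcal N}>0$ and*

$$c^\top(x-x^{\mathcal B})=\eta^\top s_{\mathcal A}(x),\quad\forall x.\tag{3.2}$$

*(iii) If $i\in\mathcal R(x^{\mathcal B})$ and $\eta_i<0$, the edge of $P$ at $x^{\mathcal B}$ that leaves constraint $i$ lies in $\mathcal M$, and the objective decreases along it.*

*Proof.* Since $Q=0$, the map (2.1) splits into a part in $\triangle x$ and a part in $\triangle u$. The first is onto because the active rows of $D$ are independent. The second is onto because every multiplier has at least $m$ positive entries, and the corresponding rows of $A$ span $\Re^m$.

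No edge of $P$ is orthogonal to $c$, so the minimizer on the face $P_{\mathcal B}$ is a unique vertex. A feasible pair $(x,u)$ near $(x^{\mathcal B},u^{\mathcal B})$ has $u_{\mathcal B}>0$, hence $x\in P_{\mathcal B}$. This proves (i).

Identity (3.2) is immediate. It shows that $\eta_i$ is the rate of change of the objective along the edge leaving constraint $i$. For $i\in\mathcal N$ that edge lies in $P_{\mathcal B}$, which gives (ii). A multiplier at $x^{\mathcal B}$ with $u_i=0$ remains a multiplier along the edge, which gives (iii). □

The symbols $\mathcal A,\mathcal N,\eta$ keep this meaning for the rest of the section. We shall show that many constraints of $\mathcal B$ are removable at $x^{\mathcal B}$, and then that $\eta$ is negative on many of them.

We use three standard estimates. Let $\Gamma$ be a $p\times l$ standard Gaussian matrix and $\xi$ a standard Gaussian vector in $\Re^p$.

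(T1) [8, 13] Let $t>0$, and let $T$ be a compact subset of the unit sphere of $\Re^p$. Each of the inequalities

$$\|\Gamma\|\le\sqrt p+\sqrt l+t,\qquad \min_{\|v\|=1}\max_{a\in T}a^\top\Gamma v\ge\mathbb E\max_{a\in T}a^\top\xi-\sqrt l-t$$

fails with probability at most $e^{-t^2/2}$.

(T2) [14, Proposition 10.4] If $l\ge2$, $p\ge l+4$ and $t\ge1$, the smallest singular value of $\Gamma$ is less than $(p-l+1)/(et\sqrt p)$ with probability at most $t^{-(p-l)}$.

(T3) $\mathbb P(\|\xi\|^2\ge t)\le2^{p/2}e^{-t/4}$, by Markov's inequality applied to $e^{\|\xi\|^2/4}$.

LEMMA 3.2. *Under Assumptions A1 and A2, there is a constant $\varepsilon\in(0,1)$ for which the following event is overwhelming.*

*(a) $\|D\|\le3\sqrt q$ and $\|c\|\le\sqrt q$.*

*(b) $\|x\|\le10$ on $P$, and $Av$ has more than $\varepsilon q$ negative entries for every $v\ne0$.*

*(c) $\|\hat A_H\hat y-\mathbf 1\|\ge\varepsilon\sqrt q$ for all $\hat y$ and all index sets with $|H|\ge m+n/4$.*

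*(d) $\|D_H^\top a\|\ge\varepsilon\sqrt q\,\|a\|$ for all $a$ and all index sets with $|H|\le m+n/2$.*

*Proof.* Part (a) follows from (T1), (T3) and $n+m\le q/3$.

For (b), fix $H$ with $|H|\ge0.99q$. Apply (T1) to $D_H$, with $T$ the nonnegative part of the sphere. The expectation in (T1) is $(1+o(1))\sqrt{|H|/2}$, and $\sqrt{0.495}-\sqrt{1/3}>0.12$. Hence, except with probability $e^{-q/5000}$,

$$\|\max(D_Hx,0)\|\ge\sqrt q\,\|x\|/10,\quad\forall x.$$

For small $\varepsilon$, a union bound gives this inequality for all $H$ with $|H|\ge(1-\varepsilon)q$. Taking all rows gives $\|x\|\le10$ on $P$. If $Av$ had at most $\varepsilon q$ negative entries, we could delete them and take $x=(0;-v)$ to get $v=0$.

For (d), it suffices to treat $|H|=\lfloor m+n/2\rfloor$, and for (c) it suffices to treat $|H|=\lceil m+n/4\rceil$. Consider $D_H^\top$ in the first case and $[\hat A_H,\xi]$ in the second, where $\xi$ is an independent Gaussian column. Both matrices have at least $n/5$ more rows than columns. By (T2) with $t=e^{10\kappa}$, their smallest singular value is at least $\varepsilon'\sqrt q$ except with probability $e^{-2q}$, where $\varepsilon'=1/(5e\kappa t)$. A union bound over $2^q$ sets proves (d).

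The range of $\hat A_H$ is uniformly distributed. So the distance from $\mathbf 1/\sqrt{|H|}$ to it has the same law as the distance $\rho$ from $\xi/\|\xi\|$ to it. The variable $\rho$ is independent of $\|\xi\|$, and $\rho\|\xi\|$ is at least the smallest singular value of $[\hat A_H,\xi]$. Also $\|\xi\|^2\le2|H|$ with probability at least $1/2$. Thus, for $\varepsilon\le\varepsilon'/2$, (c) fails for a given $H$ with probability at most $2e^{-2q}$. A union bound completes the proof. □

On this event every vertex $x$ of $P$ satisfies

$$\|\hat z\|\ge\varepsilon/3,\qquad\|\hat A\hat y\|\le30\sqrt q.\tag{3.3}$$

The first inequality follows by applying (c) to the $n+m$ active rows, on which $\mathbf 1-\hat A\hat y=\hat C\hat z$. The second follows from (a) and (b).

The square matrix $D_{\mathcal A}$ may be badly conditioned. The next lemma shows that $\eta$ is bounded nevertheless.

LEMMA 3.3. *Under Assumptions A1 and A2, there are constants $K,\delta_1$ for which the following event is overwhelming: if $\mathcal B_0$ exists, then $\|\eta\|\le K$ for every basis $\mathcal B$ with $P_{\mathcal B}\ne\emptyset$ and $|\mathcal B\setminus\mathcal B_0|\le\delta_1q$.*

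*Proof.* Let $\sigma=s(x^0)$, $K_0=4\sqrt{8\kappa}/\varepsilon^2$ and $\theta=1/(2K_0)$.

Condition on $\mathcal B_0$ and $D_{\mathcal B_0}$, which determine $x^0$. The other rows of $D$ are then independent Gaussian vectors, each conditioned on the event $D_jx^0\le1$, which has probability at least $1/2$. For a set $R$ disjoint from $\mathcal B_0$, (T3) therefore gives

$$\mathbb P\big(\|D_Rx^0\|\ge\theta\sqrt q\,\|x^0\|/20\big)\le3^{|R|}e^{-\theta^2q/1600}.$$

Choose $\delta_1\le\min\{\theta^2/4,1/(8\kappa)\}$ small enough for a union bound over $|R|\le\delta_1q$. Recall that $\sigma_{\mathcal B_0}=0$, and that $\|x^0\|\le10$ on the event of Lemma 3.2. Hence, outside an exponentially unlikely event, the conclusions of that lemma hold and

$$\|\sigma_R\|\le\theta\sqrt q\quad\text{whenever }|R|\le\delta_1q.$$

The rest of the proof is deterministic. By (3.2), $\eta^\top\sigma_{\mathcal A}=c^\top(x^0-x^{\mathcal B})\le20\sqrt q$. Hence

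$$\sum_{j\in\mathcal N}\eta_j\sigma_j\le(20+\theta\|\eta\|)\sqrt q=:\varepsilon\Lambda,$$

and all terms on the left are nonnegative.

By Lemma 3.2(c), the set $\{j\mid\sigma_j<\varepsilon\}$ has fewer than $m+n/4$ elements. It contains $\mathcal B_0$, so its union $H_1$ with $\mathcal B$ has at most $m+3n/8$ elements. The entries of $\eta$ on $\mathcal A\setminus H_1$ are positive and sum to at most $\Lambda$. At most $n/8$ of them exceed $8\Lambda/n$. Add these indices to $H_1\cap\mathcal A$, and call the result $H$. Then $|H|\le m+n/2$ and

$$\|\eta_{\mathcal A\setminus H}\|\le\Lambda\sqrt{8/n}\le\sqrt{8\kappa}\,(20+\theta\|\eta\|)/\varepsilon.$$

Since $D_H^\top\eta_H=-c-D_{\mathcal A\setminus H}^\top\eta_{\mathcal A\setminus H}$, parts (a) and (d) of Lemma 3.2 give $\varepsilon\|\eta_H\|\le1+3\|\eta_{\mathcal A\setminus H}\|$. Therefore $\|\eta\|\le1/\varepsilon+K_0(20+\theta\|\eta\|)$. We may take $K=2/\varepsilon+40K_0$. □

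Let $\Omega$ be the event that the data are in general position and the conclusions of Lemmas 3.2 and 3.3 hold. In the next two lemmas we condition on $\hat A$, assume that $\mathcal B_0$ exists, and fix a basis $\mathcal B$ with $|\mathcal B\setminus\mathcal B_0|\le\delta_1q$. We write

$$\Omega_{\mathcal B}=\Omega\cap\{P_{\mathcal B}\ne\emptyset\},\qquad\Phi=\mathcal R(x^{\mathcal B})\cap\mathcal B.$$

Let $\Psi(t)$ be the probability that a standard normal variable exceeds $t$.

LEMMA 3.4. *There are constants $\gamma,\delta_2$ such that, with $\ell=\lceil\gamma q\rceil$,*

$$\mathbb P\big(\Omega_{\mathcal B}\text{ and }|\Phi|<\ell\ \big|\ \hat A\big)\le e^{-\delta_2q}.$$

*Proof.* We take $\gamma$ so small that $\ell\le\min\{n,m,\varepsilon q/2\}$. Suppose $|\Phi|<\ell$, and choose $i\in\mathcal B\setminus\Phi$. There is no $\triangle u$ supported on $\mathcal A$ with

$$A^\top\triangle u=0,\quad\triangle u_{\mathcal N}\ge0,\quad\triangle u_\Phi=0,\quad\triangle u_i=-1.$$

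Otherwise, moving from $u^{\mathcal B}$ along $\triangle u$, we would stay in $U(x^{\mathcal B})$ until a component in $\mathcal B\setminus\Phi$ vanished. This would contradict the definition of $\Phi$.

By Farkas' lemma there is a $v\ne0$ with $A_{\mathcal N}v\ge0$ and $A_jv=0$ for all $j\in\mathcal B\setminus(\Phi\cup\{i\})$. So for some $S\subseteq\mathcal B$ with $|S|=\ell$, the cone

$$\{v\mid A_{\mathcal B\setminus S}v=0,\ A_{\mathcal N}v\ge0\}$$

is nonzero. It is pointed by general position. Any extreme ray is annihilated by $m-\ell$ rows in $\mathcal B$ and $\ell-1$ rows outside $\mathcal B$.

Let $V$ be the set of all unit vectors annihilated by such a collection of rows. This set depends only on $A$ and $\mathcal B$, and $|V|\le2\binom q\ell^2$. We have shown that $A_{\mathcal N}v\ge0$ for some $v\in V$.

Now fix $v\in V$, and let $J=\{j\notin\mathcal B\mid A_jv<0\}$. By Lemma 3.2(b) we may assume $|J|\ge\varepsilon q/2$. Consider the linear program with the rows in $J$ left out:

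$$\min\ c^\top x\quad\text{s.t.}\quad D_{\mathcal B}x=\mathbf 1,\quad D_jx\le1,\ j\notin J.\tag{3.4}$$

If $\Omega_{\mathcal B}$ occurs and $A_{\mathcal N}v\ge0$, then $\mathcal N\cap J=\emptyset$. By Lemma 3.1(ii), $x^{\mathcal B}$ is then the unique solution of (3.4). Consequently (3.4) has a unique solution, this solution satisfies (3.3), and it satisfies all the omitted constraints.

Condition also on $c$ and on the rows $\hat C_j$ with $j\notin J$. These determine (3.4). Suppose it has a unique solution $x$ satisfying (3.3). At least $\varepsilon q/4$ indices $j\in J$ have $|\hat A_j\hat y|\le60/\sqrt\varepsilon$. The variables $\hat C_j\hat z$, $j\in J$, are independent and centered normal, with standard deviation at least $\varepsilon/3$. So each of these constraints is violated, independently, with probability at least

$$p_1=\Psi\big(3(1+60/\sqrt\varepsilon)/\varepsilon\big).$$

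The probability in the lemma is thus at most $2\binom q\ell^2e^{-p_1\varepsilon q/4}$. For small $\gamma$ this is at most $e^{-p_1\varepsilon q/8}$. □

LEMMA 3.5. *Let $X$ be the number of indices $i\in\Phi$ with $\eta_i<0$. There is a constant $\delta_3$ such that*

$$\mathbb P\big(\Omega_{\mathcal B},\ |\Phi|\ge\ell\text{ and }X<\delta_3q\ \big|\ \hat A\big)\le e^{-\delta_3q}.$$

*Proof.* Condition on $D$ and on the projection of $c$ onto $\ker D_{\mathcal B}$. We may assume that $P$ is bounded, $P_{\mathcal B}\ne\emptyset$ and $\|D\|\le3\sqrt q$. The conditioning determines $x^{\mathcal B}$ and $\Phi$. It also determines $\eta_{\mathcal N}$, as one sees by projecting $c+D_{\mathcal A}^\top\eta=0$ onto $\ker D_{\mathcal B}$. Given $D$, the vector $D_{\mathcal B}c$ is independent of that projection of $c$. Hence

$$\eta_{\mathcal B}=-(D_{\mathcal B}D_{\mathcal B}^\top)^{-1}D_{\mathcal B}(c+D_{\mathcal N}^\top\eta_{\mathcal N})$$

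is conditionally Gaussian, with covariance $(D_{\mathcal B}D_{\mathcal B}^\top)^{-1}\succeq I/(9q)$.

Suppose $|\Phi|\ge\ell$, and let $\Phi'$ consist of the first $\ell$ indices of $\Phi$. Then $3\sqrt q\,\eta_{\Phi'}$ has the law of $\mu+\xi$, where $\xi$ is standard Gaussian in $\Re^\ell$ and $\mu$ is a random vector independent of $\xi$. On $\Omega$ its norm is at most $K_1\sqrt\ell$, where $K_1=3K/\sqrt\gamma$. Fix $\mu$ and consider two cases.

Case 1. $\|\mu\|>(K_1+2)\sqrt\ell$. The norm bound forces $\|\xi\|>2\sqrt\ell$. By (T3) this has probability at most $e^{-\ell/2}$.

Case 2. $\|\mu\|\le(K_1+2)\sqrt\ell$. At least $\ell/2$ entries of $\mu$ are at most $2K_1+4$. The corresponding entries of $\mu+\xi$ are negative, independently, with probability at least $p_2=\Psi(2K_1+4)$. By Chernoff's bound, the probability that fewer than $p_2\ell/4$ are negative is at most $e^{-p_2\ell/16}$.

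The lemma follows with $\delta_3=p_2\gamma/16$. □

THEOREM 3.6. *For every $\kappa$ there are $\delta>0$ and $q_0$ with the following property. Under Assumptions A1 and A2 and for $q\ge q_0$, the statements below hold with probability at least $1-e^{-\delta q}$.*

*(i) The polytope $P$ is bounded, and the MPLCC-LICQ holds at every feasible point of (1.2). For every basis with $P_{\mathcal B}\ne\emptyset$, the pair $(x^{\mathcal B},u^{\mathcal B})$ is a local minimizer of (1.2).*

*(ii) Suppose $Y(z^0)\ne\emptyset$, as is always the case for $z^0=0$. For every basis with $P_{\mathcal B}\ne\emptyset$ and $|\mathcal B\setminus\mathcal B_0|\le\delta q$, at least $\delta q$ edges of $P$ at $x^{\mathcal B}$ are feasible descent edges for (3.1).*

*(iii) If $Y(z^0)\ne\emptyset$, every B-stationary pair $(x,u)$ of (1.2) with $|\operatorname{supp}u\setminus\mathcal B_0|\le\delta q$ is spurious.*

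*Proof.* Part (i) holds on $\Omega$ by Lemma 3.1. On $\Omega$, the basis $\mathcal B_0$ exists whenever $Y(z^0)\ne\emptyset$.

Given $\hat A$, there are at most $e^{2h(\delta)q}$ bases with $|\mathcal B\setminus\mathcal B_0|\le\delta q$. Let $\delta\le\min\{\delta_1,\delta_3\}$. By Lemmas 3.1(iii), 3.4 and 3.5, the probability that $\Omega$ occurs and (ii) fails is at most

$$e^{2h(\delta)q}\big(e^{-\delta_2q}+e^{-\delta_3q}\big).$$

For small $\delta$, the sum of this bound and the failure probability of $\Omega$ is at most $e^{-\delta q}$.

For (iii), Carathéodory's theorem and general position give a basis $\mathcal B\subseteq\operatorname{supp}u$. Then $x\in P_{\mathcal B}\subseteq\mathcal M$. If $x$ were B-stationary for (3.1), it would equal $x^{\mathcal B}$, contradicting (ii). □

*Remark 3.1.* Apply Algorithm 3.1 of [7] to (1.2) from $(x^0,u^{\mathcal B_0})$, replacing the zero Hessian by a multiple of the identity as suggested there. The Newton system splits into a block in $(x,s)$ and a block in $u$.

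The rank test in Step 1.1 of that algorithm keeps the $m$ positive components of $u$ out of the working set, since otherwise the second block would contain more than $q$ gradients in $\Re^q$. The objective does not involve $u$, so the multiplier estimates for the bounds on $u$ vanish. Every applicable rule in [7, (3.15)] then assigns the step zero to the zero components of $u$. Hence $u$ never changes, and the iterates stay in $P_{\mathcal B_0}$.

On the event of Theorem 3.6, no accumulation point is therefore B-stationary for the bilevel program. This is consistent with the results of [7], which concern (1.2).

## 4. Testing B-stationarity.

We return to the general problem (1.1). Fix $x\in\mathcal M$, and omit the argument $x$ from the index sets. Consider the linear system in $(w,\eta,\zeta)$

$$\nabla F(x)+Q^\top w+D_{\mathcal A}^\top\eta+E_{\mathcal I}^\top\zeta=0,\qquad A_iw=0,\ \ i\in\mathcal A_+,\tag{4.1}$$

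and the sign conditions

$$\zeta\ge0,\qquad A_iw\ge0,\ \ i\in\mathcal A\setminus\mathcal A_+,\qquad\eta_i\ge0,\ \ i\in\mathcal R.\tag{4.2}$$

Neither depends on a choice of $u\in U(x)$.

LEMMA 4.1. *Suppose (4.1) holds. For all $x'\in\mathcal M$ near $x$ and all $u'\in U(x')$, we have $s_i(x')=0$ for $i\in\mathcal A\setminus\mathcal R$, and*

$$\nabla F(x)^\top(x'-x)=\sum_{i\in\mathcal A\setminus\mathcal A_+}(A_iw)u_i'+\sum_{i\in\mathcal R}\eta_is_i(x')+\sum_{j\in\mathcal I}\zeta_j(b_j-E_jx').\tag{4.3}$$

*Proof.* Let $S=\operatorname{supp}u'$. Then $x'\in\mathcal M_S$, so $x\in\mathcal M_S$ if $x'$ is near $x$. Thus $S\subseteq\mathcal A$, and every index in $\mathcal A\setminus S$ is removable at $x$. This proves the first assertion.

For any $u\in U(x)$ we have $Q(x'-x)=-A^\top(u'-u)$ and $(Aw)^\top u=0$. Multiplying the first equation of (4.1) by $x'-x$ now gives (4.3). □

The lemma does not require $u'$ to be near any particular element of $U(x)$, or even to be bounded.

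THEOREM 4.2. *If $x$ is regular, the following are equivalent.*

*(a) The point $x$ is B-stationary for (1.1).*

*(b) The point $x$ minimizes $x'\mapsto\nabla F(x)^\top x'$ on $\mathcal M_{\mathcal A}$ and on $\mathcal M_{\mathcal A\setminus\{i\}}$ for every $i\in\mathcal R$.*

*(c) System (4.1) has a solution satisfying (4.2).*

*Moreover, (4.1) has at most one solution.*

*Proof.* The pieces in (b) are convex subsets of $\mathcal M$ containing $x$, so (a) implies (b). Lemma 4.1 shows that (c) implies (a).

Assume (b), and choose $\bar u\in U(x)$ with support $\mathcal A_+$. Then $(x,\bar u)$ minimizes $\nabla F(x)^\top x'$ subject to

$$Ex'\le b,\quad Qx'+g+A^\top u'=0,\quad s(x')\ge0,\quad s_{\mathcal A}(x')=0,\quad u'\ge0,\quad\operatorname{supp}u'\subseteq\mathcal A.$$

Linear programming duality gives a solution of (4.1) that satisfies the first two conditions of (4.2).

Let $i\in\mathcal R$, and choose $u\in U(x)$ with $u_i=0$. By the MPLCC-LICQ at $(x,u)$, there is a direction $(\triangle x,\triangle u)$ for which $D_i\triangle x=-1$ and all other components of (2.1) vanish. For small $t>0$, the pair $(x+t\triangle x,u+t\triangle u)$ is feasible and $x+t\triangle x\in\mathcal M_{\mathcal A\setminus\{i\}}$. Its multiplier has support $\operatorname{supp}u\subseteq\mathcal A_+$. So (4.3) reduces to $\nabla F(x)^\top\triangle x=\eta_i$, and (b) gives $\eta_i\ge0$. This proves (c).

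Finally, let $(w,\eta,\zeta)$ be the difference of two solutions of (4.1), and let $Z$ be the complement of $\mathcal A_+$. The vector $(w;\eta;\zeta;-A_Zw)$ annihilates the range of (2.1) at $(x,\bar u)$, so it is zero. □

COROLLARY 4.3. *Suppose $x$ is regular, and the constraint data, $x$ and $\nabla F(x)$ are rational. In polynomial time one can either certify that $x$ is B-stationary for (1.1) or find a feasible descent direction. For convex $F$, this decides local optimality.*

*Proof.* The set $\mathcal R$ is found by at most $q$ linear programs. Condition (b) requires at most $q+1$ more, each written in the variables $(x',u')$. A point or ray that violates (b) gives a feasible descent direction. □

For a nonlinear lower level, the matrix $Q$ in (4.1) is replaced by a derivative of the lower-level Lagrangian gradient, which depends on $u$. The next result shows that this changes the complexity of the problem. In it, B-stationarity is defined by the tangent cone.

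THEOREM 4.4. *Consider bilevel programs with a linear upper-level objective and one upper-level sign constraint. Let the lower level have a strongly convex quadratic objective and convex quadratic constraints satisfying Slater's condition. Deciding whether a given feasible point is B-stationary is coNP-hard, and so is deciding whether it is a local minimizer. This remains true for instances whose KKT reformulation satisfies the linear independence constraint qualification for complementarity constraints at every feasible point.*

*Proof.* We reduce from the maximum cut problem, which is NP-complete for simple graphs [11, 18]. Take a graph with $r$ vertices and $l$ edges, and a target $k\in\{1,\dots,l\}$. Let $R\in\Re^{l\times r}$ be its signed incidence matrix, with columns $R^i$. The maximum of $\|R\sigma\|^2$ over $\sigma\in[-1,1]^r$ is four times the size of a maximum cut. The matrices

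$$H_i^\pm=rI\pm\begin{bmatrix}0&(R^i)^\top\\R^i&0\end{bmatrix}$$

are positive semidefinite.

The upper level chooses $z_0\ge0$ and $z^\pm\in\Re^r$. The lower level chooses $t\in\Re^r$ and $v=(v_0;\dots;v_l)$ to solve

$$\min\ \tfrac12\|t-\mathbf 1\|^2+\tfrac12\|v\|^2-z_0v_0\quad\text{s.t.}\quad t_i+\tfrac12v^\top H_i^\pm v\le z_i^\pm,\quad i=1,\dots,r.$$

Slater's condition holds. With $e_0$ the first unit vector, the stationarity equations are

$$t+u^++u^-=\mathbf 1,\qquad H(u)v=z_0e_0,\qquad H(u)=I+\sum_i(u_i^+H_i^++u_i^-H_i^-).$$

List the $2r$ lower-level constraints, these equations, the bounds on $u$, and the bound on $z_0$, in this order. Their Jacobian with respect to $(z^\pm,(t,v),u,z_0)$ is block triangular with nonsingular diagonal blocks. So linear independence holds at every feasible point.

The origin is feasible, and its multiplier set is $U=\{u\ge0\mid u^++u^-=\mathbf 1\}$. Put $\varphi(u)=e_0^\top H(u)^{-1}e_0$ and $a=1+r^2$. A Schur complement gives

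$$\varphi(u)=\frac{a}{a^2-\|R(u^+-u^-)\|^2},\qquad u\in U.$$

Let the upper-level objective be $F=\theta z_0-v_0$, where $\theta=a/(a^2-4k+2)$. At a feasible point with multiplier $u$, we have $F=z_0(\theta-\varphi(u))$.

If no cut has size at least $k$, then $\varphi<\theta$ on a neighborhood of the compact set $U$. The multipliers of feasible points near the origin lie in this neighborhood, because $u^++u^-=\mathbf 1-t$. So the origin is a local minimizer.

Otherwise choose $u\in U$ with $\varphi(u)>\theta$. The curve

$$z_0=\tau,\quad t=0,\quad v=\tau H(u)^{-1}e_0,\quad z_i^\pm=\tfrac12v^\top H_i^\pm v,\qquad\tau\ge0,$$

is feasible, and $F$ has a negative derivative along it. So the origin is not B-stationary. □

## 5. Algorithm and global convergence.

Theorem 4.2 identifies the pieces that must be searched at a limit point. The algorithm searches the corresponding pieces for each plausible estimate of the limiting active set. The use of nearly active pieces follows [7, 10] and the method of Pang, Razaviyayn and Alvarado [22]. Theorem 4.2 keeps their number polynomial.

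For $x\in\mathcal M$ define the subspace

$$\mathcal T(x)=\big\{\triangle x\mid D_{\mathcal A(x)}\triangle x=0,\ E_{\mathcal I(x)}\triangle x=0,\ Q\triangle x\in\operatorname{range}A_{\mathcal A_+(x)}^\top\big\}.$$

ALGORITHM 5.1.

**Step 0. Initialization.** Choose $x^0\in\mathcal M$, $\bar\varepsilon>0$ and $\beta\in(0,1)$. Set $k\leftarrow0$.

**Step 1. Working sets.** Form the distinct sets $W=\{i\mid s_i(x^k)\le t\}$ for $0\le t\le\bar\varepsilon$. Let $\mathcal S^k$ consist of these sets and of all sets $W\setminus\{i\}$ with $i\in W$.

**Step 2. Projected step.** For $\alpha=1,\beta,\beta^2,\dots$, compute a minimizer $\tilde x$ of

$$\psi_k(x;\alpha)=\nabla F(x^k)^\top(x-x^k)+\frac1{2\alpha}\|x-x^k\|^2$$

over $\bigcup_{S\in\mathcal S^k}\mathcal M_S$, until

$$F(\tilde x)\le F(x^k)+\psi_k(\tilde x;\alpha)-\frac1{4\alpha}\|\tilde x-x^k\|^2.\tag{5.1}$$

Denote the accepted values by $\alpha_k$ and $\tilde x^k$.

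**Step 3. Newton step.** If $\nabla^2F(\tilde x^k)$ is positive definite on $\mathcal T(\tilde x^k)$, minimize the second-order Taylor model of $F$ at $\tilde x^k$ over $\tilde x^k+\mathcal T(\tilde x^k)$. If the minimizer is feasible and its objective value is at most $F(\tilde x^k)$, take it as $x^{k+1}$. In all other cases set $x^{k+1}=\tilde x^k$.

**Step 4. Update.** Set $k\leftarrow k+1$ and return to Step 1.

*Remark 5.1.* The family $\mathcal S^k$ has at most $(q+1)^2$ members. Minimizing $\psi_k$ over one piece is a projection onto a polyhedron, and is a convex quadratic program in $(x,u)$. Step 3 needs only linear programs and linear equations. No lower-level multiplier is carried from one iteration to the next.

LEMMA 5.1. *Algorithm 5.1 is well defined, its iterates are feasible, and $\psi_k(\tilde x^k;\alpha_k)\le0$. For every bounded set there is an $\bar\alpha>0$ such that $\alpha_k\ge\bar\alpha$ whenever $x^k$ lies in that set. If $\{x^k\}$ has an accumulation point, then*

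$$\psi_k(\tilde x^k;\alpha_k)\to0,\qquad\tilde x^k-x^k\to0.\tag{5.2}$$

*Proof.* Since $\mathcal A(x^k)\in\mathcal S^k$, the point $x^k$ is a candidate in Step 2. Hence $\psi_k(\tilde x;\alpha)\le0$, and $\|\tilde x-x^k\|\le2\|\nabla F(x^k)\|$.

For $x^k$ in a bounded set, all trial points therefore lie in a fixed ball. Let $L>0$ be a Lipschitz constant of $\nabla F$ on that ball. Then (5.1) holds whenever $\alpha\le1/(2L)$, so we may take $\bar\alpha=\min\{1,\beta/(2L)\}$.

The sequence $\{F(x^k)\}$ is nonincreasing, and it converges if $\{x^k\}$ has an accumulation point. Now (5.2) follows from (5.1). □

THEOREM 5.2. *Every regular accumulation point of the sequence generated by Algorithm 5.1 is B-stationary for (1.1). In particular, suppose the MPLCC-LICQ holds on the feasible set of (1.2) and $\{x\in\mathcal M\mid F(x)\le F(x^0)\}$ is bounded. Then accumulation points exist, and all of them are B-stationary for (1.1).*

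*Proof.* Let $\{x^k\}_{\mathcal K}\to x^*$, where $x^*$ is regular. By Lemma 5.1, $\alpha_k\ge\bar\alpha>0$ on $\mathcal K$.

Suppose $x^*$ is not B-stationary. By Theorem 4.2, there is a piece $\mathcal M_S$ containing $x^*$ and a point $\hat x\in\mathcal M_S$ with $\nabla F(x^*)^\top(\hat x-x^*)<0$. Here $S$ is $\mathcal A(x^*)$ with at most one index removed. Moving $\hat x$ toward $x^*$, we may assume that

$$\nabla F(x^*)^\top(\hat x-x^*)+\frac1{2\bar\alpha}\|\hat x-x^*\|^2=-2\rho<0.$$

Choose $t\in(0,\bar\varepsilon]$ smaller than every positive slack at $x^*$. For large $k\in\mathcal K$ we have $\{i\mid s_i(x^k)\le t\}=\mathcal A(x^*)$, so $S\in\mathcal S^k$. Therefore

$$\psi_k(\tilde x^k;\alpha_k)\le\psi_k(\hat x;\alpha_k)\le\psi_k(\hat x;\bar\alpha)\le-\rho,$$

which contradicts (5.2). □

## 6. Quadratic local convergence.

Let $x^*$ be a regular accumulation point. In this section the index sets refer to $x^*$, and $\mathcal T=\mathcal T(x^*)$. By Theorems 5.2 and 4.2, system (4.1) has a unique solution at $x^*$. We make two further assumptions.

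**A3.** *All inequalities in (4.2) are strict.*

**A4.** *The Hessian $\nabla^2F$ is Lipschitz continuous near $x^*$, and $\nabla^2F(x^*)$ is positive definite on $\mathcal T$.*

LEMMA 6.1. *Suppose Assumption A3 holds. Then $\nabla F(x^*)$ is orthogonal to $\mathcal T$, and for $x$ near $x^*$ the following hold.*

*(i) If $x\in x^*+\mathcal T$, then $x\in\mathcal M$ and $\mathcal A_+\subseteq\mathcal A_+(x)$.*

*(ii) If $x\in\mathcal M$ and $\nabla F(x^*)^\top(x-x^*)=0$, then $x\in x^*+\mathcal T$ and $\mathcal T(x)=\mathcal T$.*

*Proof.* The orthogonality follows from (4.1). Choose $\bar u\in U(x^*)$ with support $\mathcal A_+$.

If $x\in x^*+\mathcal T$, the equation $A^\top\triangle u=-Q(x-x^*)$ has a solution of size $O(\|x-x^*\|)$ supported on $\mathcal A_+$. For $x$ near $x^*$, the pair $(x,\bar u+\triangle u)$ is feasible and its multiplier has support $\mathcal A_+$. This proves (i).

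In (ii), every term on the right of (4.3) is nonnegative and hence zero. Assumption A3 and Lemma 4.1 give $\mathcal A(x)=\mathcal A$, $\mathcal I(x)=\mathcal I$, and $\operatorname{supp}u\subseteq\mathcal A_+$ for all $u\in U(x)$. Since $Q(x-x^*)=-A^\top(u-\bar u)$, we get $x-x^*\in\mathcal T$. Part (i) then gives $\mathcal A_+(x)=\mathcal A_+$, so $\mathcal T(x)=\mathcal T$. □

The next proof uses the face identification property of projections; compare [6, 15].

THEOREM 6.2. *Let $x^*$ be a regular accumulation point of Algorithm 5.1 at which Assumptions A3 and A4 hold. Then the whole sequence converges to $x^*$, and $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

*Proof.* Let $k$ be large and $x^k$ near $x^*$. Choose $S\in\mathcal S^k$ with $\tilde x^k\in\mathcal M_S$. By (5.2), $\tilde x^k$ is also near $x^*$, so $x^*\in\mathcal M_S$.

The points $\tilde x^k$ and $x^*$ are the projections onto $\mathcal M_S$ of $x^k-\alpha_k\nabla F(x^k)$ and $x^*-\alpha_k\nabla F(x^*)$, respectively. Projections are nonexpansive, so with $L$ a local Lipschitz constant of $\nabla F$,

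$$\|\tilde x^k-x^*\|\le(1+L)\|x^k-x^*\|.\tag{6.1}$$

The normal cone to $\mathcal M_S$ at $\tilde x^k$ contains the vector $-\nabla F(x^k)-(\tilde x^k-x^k)/\alpha_k$. By Lemma 5.1 this vector is near $-\nabla F(x^*)$. The pieces have finitely many normal cones in total, and each is closed. So this cone also contains $-\nabla F(x^*)$.

Thus $\tilde x^k$ and $x^*$ both minimize $\nabla F(x^*)^\top x$ on $\mathcal M_S$. Lemma 6.1(ii) gives $\tilde x^k\in x^*+\mathcal T$ and $\mathcal T(\tilde x^k)=\mathcal T$.

Step 3 is therefore a Newton step for the restriction of $F$ to $x^*+\mathcal T$. This restriction has zero gradient and positive definite Hessian at $x^*$. Hence the Newton point is within $O(\|\tilde x^k-x^*\|^2)$ of $x^*$, and it is feasible by Lemma 6.1(i).

The value of the Newton point exceeds $F(x^*)$ by $O(\|\tilde x^k-x^*\|^4)$. On the other hand, $F(\tilde x^k)-F(x^*)$ is at least a positive multiple of $\|\tilde x^k-x^*\|^2$. So the Newton point is accepted.

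With (6.1), this proves the quadratic estimate for all large $k$ such that $x^k$ lies in a fixed small ball around $x^*$. The iterates enter this ball and, by the estimate, remain in it and converge. □

*Remark 6.1.* Assumptions A3 and A4 allow large multiplier sets. Consider (3.1) with data in general position and $P$ bounded. At a local minimizer, $U(x^*)$ has dimension $n$, $\mathcal A_+=\mathcal A$ and $\mathcal T=\{0\}$. No entry of $\eta$ vanishes, so both assumptions hold. The proof above then gives $x^k=x^*$ for all large $k$. Thus, on the instances of Theorem 3.6, Algorithm 5.1 reaches a local minimizer of the bilevel program in finitely many iterations.

## 7. Conclusion.

For Gaussian linear bilevel programs satisfying A1 and A2, we have shown that with overwhelming probability all B-stationary points of the KKT reformulation near the starting basis are spurious, although the MPLCC-LICQ holds everywhere. The same constraint qualification is nevertheless enough to treat the original problem. For affine equilibrium constraints it gives a polynomial-time stationarity test and a feasible method with B-stationary accumulation points. For convex quadratic lower-level constraints, no such test exists unless P = NP.

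Several questions remain. The constant $\delta$ produced by our proof is very small, and we do not know the correct exponent or the behavior when $n/m\to0$. Theorem 3.6 concerns the bases near a starting basis chosen without knowledge of $c$, and it does not determine the fraction of spurious points among all B-stationary points. We also give no bound on the number of iterations of Algorithm 5.1. Finally, it would be useful to keep the conclusion of Theorem 5.2 while reducing the work per iteration to one factorization and a few pivots in the multipliers.

## REFERENCES

[1] G. B. ALLENDE AND G. STILL, *Solving bilevel programs with the KKT-approach*, Math. Programming, 138 (2013), pp. 309-332.

[2] M. BENKO AND P. MEHLITZ, *On implicit variables in optimization theory*, J. Nonsmooth Anal. Optim., 2 (2021).

[3] W. F. BIALAS AND M. H. KARWAN, *Two-level linear programming*, Management Sci., 30 (1984), pp. 1004-1020.

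[4] E. G. BIRGIN AND J. M. MARTÍNEZ, *Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity*, arXiv:2611.08404, 2026.

[5] K. H. BORGWARDT, *The Simplex Method: A Probabilistic Analysis*, Springer, Berlin, 1987.

[6] J. V. BURKE AND J. J. MORÉ, *On the identification of active constraints*, SIAM J. Numer. Anal., 25 (1988), pp. 1197-1211.

[7] L. CHEN AND D. GOLDFARB, *An active set method for mathematical programs with linear complementarity constraints*, manuscript, IEOR Department, Columbia University, 2007.

[8] K. R. DAVIDSON AND S. J. SZAREK, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317-366.

[9] S. DEMPE AND J. DUTTA, *Is bilevel programming a special case of a mathematical program with complementarity constraints?*, Math. Programming, 131 (2012), pp. 37-48.

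[10] M. FUKUSHIMA AND P. TSENG, *An implementable active-set algorithm for computing a B-stationary point of a mathematical program with linear complementarity constraints*, SIAM J. Optim., 12 (2002), pp. 724-739; erratum, 17 (2007).

[11] M. R. GAREY, D. S. JOHNSON AND L. STOCKMEYER, *Some simplified NP-complete graph problems*, Theoret. Comput. Sci., 1 (1976), pp. 237-267.

[12] H. GFRERER AND J. J. YE, *New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis*, SIAM J. Optim., 27 (2017), pp. 842-865.

[13] Y. GORDON, *Some inequalities for Gaussian processes and applications*, Israel J. Math., 50 (1985), pp. 265-289.

[14] N. HALKO, P. G. MARTINSSON AND J. A. TROPP, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Review, 53 (2011), pp. 217-288.

[15] W. L. HARE AND A. S. LEWIS, *Identifying active constraints via partial smoothness and prox-regularity*, J. Convex Anal., 11 (2004), pp. 251-266.

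[16] Z. HU, X. LIU, S. ZENG AND J. ZHANG, *Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints*, arXiv:2609.29888, 2026.

[17] X. JIANG, C. HE, M. HONG AND S. ZHANG, *On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem*, arXiv:2605.14409, 2026.

[18] R. M. KARP, *Reducibility among combinatorial problems*, in Complexity of Computer Computations, Plenum, New York, 1972, pp. 85-103.

[19] Z. Q. LUO, J. S. PANG AND D. RALPH, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, Cambridge, UK, 1996.

[20] A. NURKANOVIĆ AND S. LEYFFER, *A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints*, arXiv:2501.13835, 2025.

[21] J. S. PANG AND M. FUKUSHIMA, *Complementarity constraint qualifications and simplified B-stationarity conditions for mathematical programs with equilibrium constraints*, Comput. Optim. Appl., 13 (1999), pp. 111-136.

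[22] J. S. PANG, M. RAZAVIYAYN AND A. ALVARADO, *Computing B-stationary points of nonsmooth DC programs*, Math. Oper. Res., 42 (2017), pp. 95-118.

[23] H. SCHEEL AND S. SCHOLTES, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1-22.

[24] S. SCHOLTES AND M. STÖHR, *How stringent is the linear independence assumption for mathematical programs with complementarity constraints?*, Math. Oper. Res., 26 (2001), pp. 851-863.

[25] L. VICENTE, G. SAVARD AND J. JÚDICE, *Descent approaches for quadratic bilevel programming*, J. Optim. Theory Appl., 81 (1994), pp. 379-399.
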